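\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{On Shortlisting Committees When the Number of Outliers Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Misra and Narahari studied the choice of a committee from $n$ approval votes when a given number of votes may be discarded as outliers. We ask how many committees must be shortlisted so that, whatever this number turns out to be, one of them is nearly optimal. For the minisum rule with at most $n/2$ outliers, a single committee is always within the golden ratio of the optimum. This constant is best possible if the admissible committees may be restricted, and it cannot be lowered below $3/2$ otherwise. With at most a $k/(k+1)$ fraction of outliers, $k$ committees achieve ratio $6$, and for any larger fraction they guarantee no finite ratio.

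We then allow any number of outliers and take the worst case over any number of candidates. For a fixed ratio, the shortest list has size $\Theta(\log n)$ for approval, $\Theta(\sqrt n)$ for minisum and $\Theta(n)$ for disapproval, although the three rules coincide without outliers. For minisum and ratio $1+\eps$, the size is $\Theta(\sqrt n+(n/\eps)^{2/5})$ whenever $n^{-2/3}\log^{5/3}n\le\eps\le1$. The polynomial lower bounds use exponentially many candidates.
\end{abstract}

\section{Introduction}

In an approval election, each of $n$ voters submits a subset of $m$ candidates, and a committee of $m^*$ candidates is to be chosen. A committee $X$ can be scored against a vote $S$ by the \emph{approval} $|X\cap S|$, by the \emph{disapproval} $|X\setminus S|$, or by the Hamming distance $|X\triangle S|$, which gives the \emph{minisum} rule. When summed over all votes, the three scores have the same optimal committees, namely those made up of the most approved candidates.

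Dey, Misra and Narahari~\cite{DMN} proposed to score a committee only on the $n^*$ votes that suit it best, and to treat the others as \emph{outliers}. They studied the complexity of finding an optimal committee when $n^*$ is part of the input. We call the number of non-outliers the \emph{quorum}.

\paragraph{Motivation} An election does not come with its quorum, and the choice matters. Consider one seat and $n=2k$ voters. Suppose that $k-1$ voters approve only $y$, while each of the other $k+1$ approves $z$ and two candidates whom nobody else approves. The ordinary minisum winner is $z$. At quorum $k$, however, $z$ has score $2k$ and $y$ has score $4$. So the winner for one quorum can be worse than optimal by a factor of $n/4$ for another, even when the outliers never form a majority.

It is therefore natural to ask whether some committee is acceptable for every reasonable quorum, and, if not, how many different committees a dispute about the quorum can really be about.

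\paragraph{Our Framework} For minisum or disapproval, let $f_X(j)$ be the least total score of $X$ on a set of $j$ votes, and let $f(j)=\min_X f_X(j)$.

\begin{definition}
A committee $X$ \emph{$R$-serves} the quorum $j$ if $f_X(j)\le Rf(j)$. An \emph{$R$-shortlist} for a set of quorums is a set of committees in which each of these quorums is $R$-served by some member. If no set of quorums is named, we mean $\{1,\dots,n\}$.
\end{definition}

For approval, we take maxima instead and require $f_X(j)\ge f(j)/R$. This is the same as comparing the approval scores per vote of~\cite{DMN}. Only the score is approximated; the quorum and the committee size are met exactly. The rule is minisum unless stated otherwise.

\subsection{Our Contributions}

Our first result is that the quorum need not be known if it is at least half of the electorate. Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:golden}
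Every election has a committee that $\varphi$-serves every quorum $j\ge n/2$. This remains true if the committees, including the optimal ones, are restricted to an arbitrary nonempty admissible family, and in that generality $\varphi$ is best possible. If all committees of size $m^*$ are admissible, then $\varphi$ cannot be replaced by a constant below $3/2$.
\end{theorem}

One half is the first of a sequence of thresholds, at each of which one more committee becomes necessary.

\begin{theorem}\label{thm:threshold}
Let $1\le N\le n$ be integers.
\begin{enumerate}
\item[(a)] Every election has a $6$-shortlist of size at most $(n+1)/(N+1)$ for the quorums $j\ge N$. In particular, $k\ge1$ committees suffice if $N\ge n/(k+1)$.
\item[(b)] If $LN+\binom L2\le n$, then for every $R\ge1$ there is an election with $n$ votes in which every $R$-shortlist for the quorums $j\ge N$ has at least $L$ members.
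\end{enumerate}
\end{theorem}

Our main result describes the cost of accuracy. Let $L(n,\eps)$ be the least integer such that every election with $n$ votes, and any number of candidates, has a $(1+\eps)$-shortlist of at most that size.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\eps\le1$.
\begin{enumerate}
\item[(a)] Let $1\le N\le n$ and $\lambda=n/N$. Every election has a $(1+\eps)$-shortlist for the quorums $j\ge N$ of size
\[O\bigl(\lambda+(\lambda/\eps)^{2/3}+\eps^{-1}\log(2\lambda)\bigr).\]
\item[(b)] We have $L(n,\eps)=O(\sqrt n+(n/\eps)^{2/5}+\eps^{-1}\log n)$. If $\eps\ge n^{-2/3}\log^{5/3}n$, then
\[L(n,\eps)=\Theta\bigl(\sqrt n+(n/\eps)^{2/5}\bigr).\]
\end{enumerate}
All implied constants are absolute.
\end{theorem}

Thus, in the worst case and up to a constant factor, ratio $1+n^{-1/4}$ needs no more committees than ratio $1000$. Beyond that accuracy the list starts to grow.

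Finally, shortlists separate the three rules.

\begin{theorem}\label{thm:rules}
Fix $R>1$. Over elections with $n$ votes and any number of candidates, the worst-case size of a smallest $R$-shortlist is $\Theta(\log n)$ for approval, $\Theta(\sqrt n)$ for minisum, and $\Theta(n)$ for disapproval. The last bound holds already for the quorums $j\ge n/2$.
\end{theorem}

The remaining rule of~\cite{DMN}, net disapproval, has scores of both signs, so we do not consider ratios for it.

\begin{remark}\label{rem:m}
Rounding scores to powers of $1+\eps$ gives a $(1+\eps)$-shortlist of size $O(\eps^{-1}\log(2nm))$; see~\cite{PY,Herzel}. Hence, at a fixed ratio, polynomial lower bounds need a number of candidates that is exponential in a power of $n$. Our polynomial lower bounds use that many. Our upper bounds do not depend on $m$. For a fixed ratio and $N=\Omega(n)$, the minisum bounds do not depend on $n$ either.
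\end{remark}

\subsection{Related Work}

The model is due to Dey et al.~\cite{DMN}. Without the constraint on committee size, its minisum case is the binary \textsc{Consensus String with Outliers} problem of Boucher, Lo and Lokshtanov~\cite{BLL}. Deligkas et al.~\cite{Deligkas} study the same objective on the line under strategyproofness. These papers seek a solution for one number of outliers at a time. Fitting the best half of the data, which is the first step in the proof of Theorem~\ref{thm:golden}, is a standard idea in robust statistics~\cite{Rousseeuw}.

A shortlist corresponds to an approximate Pareto set~\cite{PY} that is exact in one objective, as studied by Herzel et al.~\cite{Herzel}. It is also a \emph{portfolio} in the sense of Gupta, Moondra and Singh~\cite{GMS}. For minisum, the best earlier bound we know of is the smaller of $n$ and the bound in Remark~\ref{rem:m}. An unknown number of outliers also appears in incremental facility location~\cite{AMS}, where further facilities may be opened as more clients are served.

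The closest analogues of our results concern the sum of the $j$ \emph{largest} distances. There, one point of a metric space is within a constant factor of optimal for all $j$; see~\cite{KK,HJA}. Han, Jerrett and Anshelevich~\cite{HJA} obtain the tight factor $1+\sqrt2$ for two values of $j$. They choose between two optimal solutions, as we do in Theorem~\ref{thm:golden}. Even without a metric, $O(\eps^{-1}\log n)$ solutions cover all $j$, because these sums change slowly with $j$ (Goel and Meyerson~\cite{GM}; see also~\cite{GMS}). Our upper bound for approval is that argument. It fails for the sum of the $j$ \emph{smallest} distances, which can grow by an arbitrary factor when $j$ grows by one.

\section{Preliminaries}

\paragraph{Notation} We write $[r]=\{1,\dots,r\}$ and $h(X,S)=|X\triangle S|$. Equal votes cast by different voters count separately. For each quorum $j$, we fix an optimal committee $X_j$ and a set $V_j$ of $j$ votes closest to it. For $0\le i<j\le n$, the \emph{slope} of $X$ from $i$ to $j$ is
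\[\sigma_X(i,j)=\frac{f_X(j)-f_X(i)}{j-i},\qquad\text{where } f_X(0)=0.\]
Our upper bounds for minisum use nothing about $h$ except that it is a metric. In particular, they hold for every nonempty admissible family of committees.

\paragraph{Basic Inequalities} The value $f_X(j)$ is the sum of the $j$ smallest distances from $X$ to the votes. So $f_X$ is convex and nondecreasing, and $f_X(j)/j$ is nondecreasing. Consequently $f(j)$ and $f(j)/j$ are nondecreasing. For each $t$, the $t$-th smallest distances from $X$ and from $Y$ differ by at most $h(X,Y)$. Hence
\begin{equation}\label{eq:slope}
\sigma_X(i,j)\le\sigma_Y(i,j)+h(X,Y).
\end{equation}
Together with $f_{X_i}(i)\le f_{X_j}(i)$, this gives
\begin{equation}\label{eq:transfer}
f_{X_i}(j)\le f(j)+(j-i)\,h(X_i,X_j)\qquad(i<j).
\end{equation}

\paragraph{Marked Quorums} Given $N$ and $\rho>1$, mark the quorum $n$. After marking $j$, mark the largest $i\ge N$ with $f(i)<f(j)/\rho$, and stop if there is none. We call these quorums \emph{$\rho$-marked}. If $i\ge N$ and $j$ is the smallest marked quorum with $j\ge i$, then $f(j)\le\rho f(i)$, and $f_X(i)\le f_X(j)$ for every $X$. So an $R$-shortlist for the $\rho$-marked quorums is a $\rho R$-shortlist for all quorums $j\ge N$.

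\section{Minisum: Shortlists with Constant Ratio}

\subsection{A Single Committee}

Two majorities must overlap. The next lemma turns this into a comparison of their optimal committees.

\begin{lemma}\label{lem:overlap}
If $n/2\le i<j\le n$, then
\[f_{X_i}(j)\le f(j)+(j-i)\Bigl(\frac1i+\frac1{i+j-n}\Bigr)f(i).\]
\end{lemma}

\begin{proof}
Let $s=j-i\le i$. Let $O=V_i\cap V_j$ and $W=V_j\setminus V_i$ have sizes $o$ and $w$. Then $o\ge i+j-n\ge s$ and $w\ge s$. Let $a$ and $b$ be the average distances from $X_j$ to $O$ and to $W$, so that $f(j)=oa+wb$.

Averaging the triangle inequality over $O$ gives $h(X_i,X_j)\le a+f(i)/o$. Adding to $V_i$ the $s$ votes of $W$ closest to $X_j$, we obtain
\begin{equation}\label{eq:add}
f_{X_i}(j)\le f(i)+s(a+b)+\frac so f(i).
\end{equation}
Put $Q=f(j)-s(a+b)=(o-s)a+(w-s)b$. Since $o+w-2s=i-s$, we have $Q\ge(i-s)\min(a,b)$. We can delete from $V_j$ the $s$ votes of $O$ farthest from $X_j$, or the $s$ such votes of $W$. Hence
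\[f(i)\le f(j)-s\max(a,b)=Q+s\min(a,b).\]
It follows that $(i-s)f(i)\le iQ$, that is, $s(a+b)\le f(j)-(1-s/i)f(i)$. Substituting this in~\eqref{eq:add} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:golden}]
Let $N=\lceil n/2\rceil$, $Z=X_N$ and $g(j)=f(j)/j$. Since $N+j-n\ge j-N$, Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:half}
f_Z(j)\le f(j)+j\,g(N)\qquad(j\ge N).
\end{equation}
If $Z$ $\varphi$-serves every $j\ge N$, we are done. Otherwise, take any $i>N$ with $f_Z(i)>\varphi f(i)$, and put $\gamma=g(i)$. We claim that $X_i$ works.

By~\eqref{eq:half}, $(\varphi-1)\gamma<g(N)$, so $\gamma<\varphi g(N)$. For $N\le j\le i$, we therefore have $f_{X_i}(j)/j\le\gamma<\varphi g(j)$.

Now let $j>i$. Write $j=N(1+x)$ and $i=N(1+x/z)$, where $0<x\le1$ and $z>1$. Convexity of $f_Z$ and $g(N)\le\gamma$ give
\[f_Z(j)\ge zf_Z(i)-(z-1)f(N)>\gamma N\bigl(\varphi(z+x)-z+1\bigr).\]
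By~\eqref{eq:half}, $f(j)\ge f_Z(j)-\gamma N(1+x)>\gamma N(z+x)/\varphi$. On the other hand, $i+j-n\ge Nx(z+1)/z$, so Lemma~\ref{lem:overlap} yields
\[f_{X_i}(j)-f(j)\le\gamma N\,\frac{z-1}{z}\Bigl(x+\frac{z+x}{z+1}\Bigr)
\le\frac{2(z-1)}{z(z+1)}\,\gamma N(z+x)\le\frac38\,\gamma N(z+x).\]
The second inequality uses $x\le(z+x)/(z+1)$, and the third uses $3z^2-13z+16>0$. Thus $f_{X_i}(j)\le(1+3\varphi/8)f(j)\le\varphi f(j)$, which proves the claim.

To see that $\varphi$ is best possible for restricted families, take integers $a>b>0$. Let the only admissible committees be disjoint sets $Y$ and $Z$ of size $a+b$. One vote consists of $a$ members of $Z$ and $b$ members of $Y$. A second vote consists of $Y$ and $2a$ further candidates. The distances to these two votes are $(2b,4a+2b)$ from $Z$ and $(2a,2a)$ from $Y$. So $Y$ has ratio $a/b$ at quorum $1$, and $Z$ has ratio $1+b/a$ at quorum $2$. Let $a/b$ tend to $\varphi$.

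Finally, let all $3$-subsets of $[12]$ be admissible. There are six votes: two copies of $A=\{1,2,3\}$, the vote $B=\{1,4,5\}$, and $C_t=\{4,5,6,5+2t,6+2t\}$ for $t\in[3]$. The committees $A$ and $\{4,5,6\}$ show that $f(3)\le4$ and $f(4)\le8$. We have $h(A,C_t)=8$, and all other pairs of unequal votes are at distance $4$.

Suppose that $f_X(3)<6$. By the triangle inequality, three pairwise unequal votes cost $X$ at least $6$, and $A$ together with some $C_t$ costs at least $8$. So the three votes closest to $X$ are $A,A,B$. From $2h(X,A)+h(X,B)<6$ and $h(X,A)+h(X,B)\ge4$ we get $h(X,A)<2$. As $|X|=|A|$, this means $X=A$. But $f_A(4)=12\ge\frac32f(4)$.
\end{proof}

\subsection{Several Committees}

Our remaining lower bounds for minisum combine several elections so that each committee can take part in only one of them.

\begin{lemma}\label{lem:union}
Let $E_1,\dots,E_t$ be elections, each with its own committee size, having $n_1,\dots,n_t$ votes. Denote scores in $E_c$ by $f^c$, and set $f^c_Y(j)=\infty$ for $j>n_c$. For all $n\ge\sum_c n_c$ and $H>0$, there is an election with $n$ votes such that:
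\begin{enumerate}
\item[(i)] $f(j)\le f^c(j)$ for all $c$ and $j$;
\item[(ii)] for every committee $X$ there are an index $c$, called the \emph{type} of $X$, and a committee $Y$ of $E_c$ such that $f_X(j)\ge\min\{H,f^c_Y(j)\}$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_c$ have candidate set $C_c$ and committee size $b_c$, where the sets $C_c$ are disjoint. Choose an integer $m^*\ge\max\{2H,b_1,\dots,b_t\}$. For each $c$, add a set $B_c$ of $m^*-b_c$ new candidates, approved by exactly the voters of $E_c$. Pad with empty votes to reach $n$ votes. The committees $Y\cup B_c$ prove (i).

For (ii), choose $c$ maximizing $|X\cap(C_c\cup B_c)|$. A vote not from $E_c$ contains at most half of $X$, so its distance from $X$ is at least $H$. Let $z=|X\cap C_c|$, and choose $Y\subseteq C_c$ of size $b_c$ that contains, or is contained in, $X\cap C_c$.

Replacing $X$ by $Y\cup B_c$ does not decrease the intersection with any vote from $E_c$. This is clear if $z\le b_c$. If $z>b_c$, then $z-b_c$ members of $C_c$ are lost, and at least $z-b_c$ members of $B_c$ are gained. So the distance from $X$ to such a vote is at least the distance from $Y$ to that vote in $E_c$.
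\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Scan the $2$-marked quorums in increasing order. Select $j$ unless it is $3$-served by $X_i$ for some previously selected $i$. The optimal committees of the selected quorums form a $6$-shortlist.

Let $j_1$ be the first selected quorum, let $j$ be a later one, and put $s=j-j_1$. Suppose that $V_j$ contains $s$ votes $S$, each of which lies in $V_{i(S)}$ for some previously selected $i(S)$. The scores of marked quorums more than double at each step, so
\[\sum_S h(X_{i(S)},X_j)\le f(j)+\sum_{i<j\text{ selected}}f(i)\le2f(j).\]
Some previously selected $i$ therefore has $h(X_i,X_j)\le2f(j)/s$. Since $j-i\le s$, inequality~\eqref{eq:transfer} shows that $X_i$ $3$-serves $j$, a contradiction.

Thus $V_j$ has at least $j-s+1\ge N+1$ votes outside the sets $V_i$ selected before it. If $L$ quorums are selected, then $n\ge N+(L-1)(N+1)$, as required. For $N\ge n/(k+1)$ we have $n+1<(k+1)(N+1)$, so $L\le k$.

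(b) Fix an integer $w>R$. For $c\in[L]$, let $E_c$ have $w^c$ candidates, committee size $w^c$, and $j_c=N+c-1$ empty votes. Apply Lemma~\ref{lem:union} with $H>Rnw^L$. Then $f(j_c)\le j_cw^c$. At quorum $j_c$, a committee of type less than $c$ has score at least $H$, and one of type greater than $c$ has score at least $\min\{H,j_cw^{c+1}\}$. So only a committee of type $c$ can $R$-serve $j_c$.
\end{proof}

\section{Minisum: Nearly Optimal Shortlists}

In this section we prove Theorem~\ref{thm:main}. Throughout, $0<\eps\le1$.

\subsection{Upper Bounds}

We will sort the optimal committees into a few groups of nearby committees. Within a group, all score curves have almost the same slopes. Each time a group supplies a committee that is really needed, its slope must rise. By convexity, these increases accumulate, which limits their number.

Let the \emph{core} of a quorum $j$ be the set of votes within distance $2f(j)/j$ of $X_j$. By Markov's inequality applied to $V_j$, it has at least $j/2$ members. In the next lemma, it matters that the bound involves the smaller score $f(i)$.

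\begin{lemma}\label{lem:core}
If $0<j-i\le j/16$ and the cores of $i$ and $j$ intersect, then $h(X_i,X_j)\le8f(i)/j$.
\end{lemma}

\begin{proof}
Let $D=h(X_i,X_j)$ and $w=|V_j\setminus V_i|\ge j-i$. A common vote of the cores gives $D\le2f(i)/i+2f(j)/j\le4f(j)/j$.

\textbf{Case $w\ge j/4$:} Add to $V_i$ the $j-i$ votes of $V_j\setminus V_i$ closest to $X_j$. This gives
\[f(j)\le f_{X_i}(j)\le f(i)+(j-i)\bigl(f(j)/w+D\bigr)\le f(i)+f(j)/2.\]
Hence $f(j)\le2f(i)$ and $D\le8f(i)/j$.

\textbf{Case $w<j/4$:} The difference $h(X_i,S)-h(X_j,S)$ is at most $2h(X_i,S)-D$, and it is also at most $D$. Use the first bound on $V_i\cap V_j$ and the second on $V_j\setminus V_i$. Since $X_j$ is optimal,
\[0\le\sum_{S\in V_j}\bigl(h(X_i,S)-h(X_j,S)\bigr)\le2f(i)-(j-2w)D.\]
Hence $D\le4f(i)/j$.
\end{proof}

We next count the needed committees over a range in which the optimal score at most doubles.

\begin{lemma}\label{lem:count}
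Let $F,\delta,\ell>0$, and let $P$ be a set of $p\ge1$ quorums with $\max P-\min P\le\ell$. Suppose that:
\begin{enumerate}
\item[(i)] $F\le f(j)\le2F$ for all $j\in P$;
\item[(ii)] $f_{X_i}(j)>(1+\eps)f(j)$ for all $i<j$ in $P$;
\item[(iii)] $P$ is partitioned into $k$ groups, and $h(X_i,X_j)\le\delta$ within each group.
\end{enumerate}
Then $p\le4k+8y+4(k^2y/\eps)^{1/3}$, where $y=\ell\delta/(\eps F)$.
\end{lemma}

\begin{proof}
Assume that $p\ge4k$, and let $r=\lfloor p/(4k)\rfloor\ge p/(8k)$. By~\eqref{eq:transfer}, two quorums of one group differ by at least $\eps F/\delta$. Delete the $r$ largest quorums of every group, or the whole group if it has fewer. Let $j_1<\dots<j_{p'}$ be the survivors, so that $p'\ge3p/4$. Put $j_0=0$ and $Y_a=X_{j_a}$, and define
\[\alpha_a=\sigma_{Y_a}(j_{a-1},j_a)\qquad(a\in[p']).\]
If $z$ is the largest quorum in the original group of $j_a$, then $z-j_a\ge r\eps F/\delta$. Convexity and~\eqref{eq:transfer} give
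\begin{equation}\label{eq:cap}
0\le\alpha_a\le\sigma_{Y_a}(j_a,z)\le\frac{f(z)-f(j_a)}{z-j_a}+\delta\le\frac{\delta}{\eps r}+\delta.
\end{equation}

Let $A$ be the set of indices $a$ such that $j_a$ is not the last survivor of its group. Then $|A|\ge p'-k\ge p/2$. For $a\in A$, let $j_{\nu(a)}$ be the next survivor of that group, and put $g_a=j_{a+1}-j_a$. By (i), (ii) and $f(j_a)\le f_{Y_{a+1}}(j_a)$,
\[g_a\,\sigma_{Y_a}(j_a,j_{a+1})>\eps F+f(j_{a+1})-f(j_a)\ge\eps F+g_a\alpha_{a+1}.\]
By convexity and~\eqref{eq:slope},
\[\sigma_{Y_a}(j_a,j_{a+1})\le\sigma_{Y_a}(j_{\nu(a)-1},j_{\nu(a)})\le\alpha_{\nu(a)}+\delta.\]
Therefore $\eps F/g_a\le\delta+\alpha_{\nu(a)}-\alpha_{a+1}$.

We sum this over $a\in A$. The map $\nu$ is injective, and the indices $a+1$ miss exactly $p'-|A|\le k$ elements of $[p']$. So $\sum_{a\in A}(\alpha_{\nu(a)}-\alpha_{a+1})$ is at most the sum of the missed terms. With~\eqref{eq:cap}, this gives
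\[\sum_{a\in A}\frac{\eps F}{g_a}\le\delta p+\frac{k\delta}{\eps r}\le\delta\Bigl(p+\frac{8k^2}{\eps p}\Bigr).\]
Since $\sum_{a\in A}g_a\le\ell$, the left side is at least $\eps Fp^2/(4\ell)$ by the Cauchy--Schwarz inequality. Hence $p^2/4\le yp+8k^2y/(\eps p)$. One of the two terms on the right is at least $p^2/8$, so $p\le8y$ or $p^3\le64k^2y/\eps$.
\end{proof}

We now remove the restriction on the growth of the score.

\begin{lemma}\label{lem:window}
Let $1\le M\le n$ be real, and let $\mu=n/M$. Let $J$ be a set of quorums in $[M,16M/15)$ with positive optimal scores. Suppose that, for all $i<j$ in $J$,
\[f(j)>(1+\eps)f(i)\qquad\text{and}\qquad f_{X_i}(j)>(1+\eps)f(j).\]
Then $|J|=O(\mu+(\mu/\eps)^{2/3}+1/\eps)$.
\end{lemma}

\begin{proof}
Assume that $J$ is nonempty. We first form groups. As long as at least $|J|/2$ members of $J$ are ungrouped, their cores have total size at least $|J|M/4$. Some vote then lies in at least $|J|/(4\mu)$ of these cores, and we make the corresponding quorums a group. We end with $K\le4\mu$ groups that cover more than half of $J$, and it suffices to count the covered quorums. Call the smallest quorum of a group its \emph{leader}. By Lemma~\ref{lem:core},
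\begin{equation}\label{eq:leader}
h(X_i,X_j)\le8f(i)/M\qquad\text{if $i$ is the leader of the group of $j$.}
\end{equation}

Say that a quorum $j$ has \emph{level} $e$ if $2^e\le f(j)<2^{e+1}$. The quorums of level $e$ in $[M,16M/15)$, whether in $J$ or not, form an interval. Let $\ell_e$ be their number, so that $\sum_e\ell_e\le\lceil M/15\rceil\le M$.

For $d\ge0$, let $P_{e,d}$ be the set of covered quorums of level $e$ whose leader has level $e-d$. Let $k_{e,d}$ be the number of groups that meet $P_{e,d}$, and put $K_d=\sum_ek_{e,d}$. For fixed $d$, a group meets at most one $P_{e,d}$, so $K_d\le K$.

By~\eqref{eq:leader}, Lemma~\ref{lem:count} applies to each nonempty $P_{e,d}$ with $F=2^e$, $\delta=32\cdot2^{e-d}/M$ and $\ell=\ell_e$. For fixed $d$, the resulting values of $y$ sum to at most $32\cdot2^{-d}/\eps$. H\"older's inequality gives
\[\sum_e|P_{e,d}|\le4K_d+256\cdot2^{-d}/\eps+4K^{2/3}\bigl(32\cdot2^{-d}/\eps^2\bigr)^{1/3}.\]
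Summed over $d$, the last two terms contribute $O(1/\eps+(K/\eps)^{2/3})$. Also $K_0\le K$. It remains to bound $\sum_{d\ge1}K_d$.

Let $d\ge1$, and let $j\in P_{e,d}$ have leader $i$. By~\eqref{eq:transfer} and~\eqref{eq:leader}, we have $\eps f(j)<8(j-i)f(i)/M$. Since $f(j)>2^{d-1}f(i)$, it follows that
\[\ell_{e-d}+\dots+\ell_e\ge j-i>2^d\eps M/16.\]
Over all $e$, the left sides sum to at most $(d+1)M$. So $P_{e,d}$ is nonempty for at most $16(d+1)2^{-d}/\eps$ values of $e$. Each level contains at most $2/\eps$ members of $J$, because successive scores grow by a factor greater than $1+\eps$. Thus $K_d\le32(d+1)2^{-d}/\eps^2$. Combining this with $K_d\le K$, we get
\[\sum_{d\ge1}K_d\le K^{2/3}\sum_{d\ge1}\bigl(32(d+1)2^{-d}/\eps^2\bigr)^{1/3}=O\bigl((K/\eps)^{2/3}\bigr).\qedhere\]
\end{proof}

\subsection{Lower Bounds}

We build elections whose score curves lie above a parabola and touch it at every $q$-th quorum, each time with a different committee. Interleaving $q$ of them forces a new committee at every step.

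Let $q\ge2$ be even, let $r\ge1$ be an integer, and suppose that $T=qr\ge5$. Put $\Pi(t)=(t+2T)^2$.

\begin{lemma}\label{lem:gadget}
Let $M$ and $c$ be integers with $T^2\le M\le2T^2$ and $0\le c<q$. Let $b$ be a positive multiple of $(3T^2)!$, and put $t_l=c+ql$. There is an election with $M+t_r$ votes and committee size $b$ such that:
\begin{enumerate}
\item[(i)] $f(M+t_l)\le b\,\Pi(t_l)$ for all $l\in[r]$;
\item[(ii)] each committee $Y$ has $f_Y(M+t)<b(\Pi(t)+q/2)$ for at most one integer $t\in[q,t_r]$;
\item[(iii)] each committee $Y$ has $f_Y(2)\ge b/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $r$ disjoint blocks of $b$ candidates each. For $A\subseteq[r]$ and $o\ge1+|A|$, an \emph{$(A,o)$-vote} approves the blocks indexed by $A$, together with $(o-1-|A|)b$ private candidates whom nobody else approves. Its distance from any committee lies in $[(o-2)b,ob]$. We use three kinds of votes.
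\begin{itemize}
\item \emph{Plain votes:} $M+c-T/2$ votes with $A=\emptyset$ and $o=(\Pi(c)-Tr/2)/(M+c-T/2)$.
\item \emph{Balancing votes:} for each $l\in[r]$, $q/2$ votes with $A=\{1,\dots,l-1\}$ and $o=r+2$.
\item \emph{Segment $l$, for each $l\in[r]$:} $q$ votes with $A=\{l,\dots,r\}$ and $o=o_l:=4T+t_l+t_{l-1}+1$.
\end{itemize}
For plain votes, the numerator of $o$ is an integer in $[3T^2,9T^2]$ and the denominator is an integer in $[T^2/2,3T^2]$. So $1\le o\le18$, and $ob$ is an integer.

Plain votes are pairwise disjoint, so at most one of them contains more than half of a given committee. All votes that are not plain are at distance at least $b$ from it. This proves (iii).

We have $o_1-2\ge4T\ge\max\{18,r+2\}$ and $o_{l+1}-o_l=2q\ge2$. So for every committee, the votes can be sorted by distance with the $M+c$ plain and balancing votes first, followed by segments $1,\dots,r$ in order. For $t>c$, the closest $M+t$ votes then include a vote of segment $1$, which approves every block. Exchanging a private candidate in $Y$ for an unused block candidate therefore does not increase $f_Y(M+t)$ for any $t>c$. Hence it suffices to prove (ii) for committees of block candidates.

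Let $Y$ be such a committee, and let $x\in[r]$ be the block of a uniformly random member of $Y$. An $(A,o)$-vote is at distance $b(o-2\Pr[x\in A])$ from $Y$. In units of $b$, the balancing votes contribute
\[\frac T2(r+2)-q\,\E[r-x]=\frac{Tr}2+q\,\E x,\]
and the plain votes contribute $\Pi(c)-Tr/2$. Segment $l$ contributes
\[q\bigl(o_l-2\Pr[x\ge l]\bigr)=\Pi(t_l)-\Pi(t_{l-1})+q\,\E\bigl[|x-l|-|x-(l-1)|\bigr].\]
Adding these up,
\[f_Y(M+t_l)=b\bigl(\Pi(t_l)+q\,\E|x-l|\bigr)\qquad(0\le l\le r).\]
Taking $Y$ to be block $l$ proves (i).

All votes of a segment are equally far from $Y$, so $f_Y(M+t)$ is linear for $t_l\le t\le t_{l+1}$. For an integer $t$ strictly between these values,
\[f_Y(M+t)/b\ge\Pi(t)+(t-t_l)(t_{l+1}-t)\ge\Pi(t)+q-1\ge\Pi(t)+q/2.\]
Finally, $\E|x-l|<1/2$ holds for at most one integer $l$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:lower}
If $n\ge3qT^3$ and $q\ge32\eps T^2$, then $L(n,\eps)\ge T^2$.
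\end{lemma}

\begin{proof}
For $0\le u<T$ and $0\le c<q$, let $E_{u,c}$ be the election of Lemma~\ref{lem:gadget} with parameters $c$,
\[M_u=T^2+uT\qquad\text{and}\qquad b_u=(3T^2)!\,(100T^2)^u.\]
These $qT$ elections have at most $3T^2$ votes each. Combine them by Lemma~\ref{lem:union}, with $H=17T^2b_{T-1}$.

Consider the $T^2$ distinct quorums $j=M_u+t$ with $0\le u<T$ and $q\le t<q+T$. Each such $t$ equals $c+ql$ for some $0\le c<q$ and $l\in[r]$, so $f(j)\le b_u\Pi(t)$. As $\Pi(t)<16T^2$, a committee $X$ that $(1+\eps)$-serves $j$ satisfies
\[f_X(j)<b_u(\Pi(t)+q/2)\le17T^2b_u\le H.\]
Let $(u',c')$ be the type of $X$. If $u'<u$, then $E_{u',c'}$ has at most $M_u+q-1<j$ votes, so $f_X(j)\ge H$. If $u'>u$, then Lemma~\ref{lem:gadget}(iii) gives $f_X(j)\ge\min\{H,50T^2b_u\}$. Both are impossible, so $u=u'$. By Lemma~\ref{lem:gadget}(ii), $X$ then determines $t$ as well. So each committee serves at most one of the $T^2$ quorums.
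\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) It suffices to achieve ratio $(1+\eps)^2$ and then replace $\eps$ by $\eps/3$. Scan the $(1+\eps)$-marked quorums in increasing order. Select $j$ unless it is $(1+\eps)$-served by $X_i$ for some previously selected $i$. The optimal committees of the selected quorums form a $(1+\eps)^2$-shortlist for the quorums $j\ge N$.

At most one selected quorum has optimal score zero. Cover $[N,n]$ by $O(\log(2\lambda))$ intervals $[M,16M/15)$, where $M=N(16/15)^t$. Lemma~\ref{lem:window} applies to the other selected quorums in each interval, with $\mu=\lambda(15/16)^t$. Summing over $t$ proves (a).

(b) Let $N=\lceil\sqrt n+(n/\eps)^{2/5}\rceil$. If $N>n$, list all the committees $X_j$. Otherwise, list $X_j$ for every $j<N$ and apply (a) to the remaining quorums. Since $\lambda\le\sqrt n$ and $\lambda/\eps\le(n/\eps)^{3/5}$, the upper bound follows. If $\eps\ge n^{-2/3}\log^{5/3}n$, then $\eps^{-1}\log n\le(n/\eps)^{2/5}$, so its last term can be dropped.

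For the lower bound, we may assume that $n$ is large. Theorem~\ref{thm:threshold}(b) with $N=1$ gives $L(n,\eps)\ge\lfloor\sqrt n\rfloor$. This suffices if $\eps\ge n^{-1/4}$.

Suppose that $n^{-2/3}\le\eps\le n^{-1/4}$, and let $\tau=(n/\eps)^{1/5}$. Then $\eps\tau\le1\le\eps\tau^2$. Let $T$ be the power of two in $(\tau/128,\tau/64]$; for large $n$ we have $T\ge8$. Let $q$ be the least power of two with $q\ge\max\{2,32\eps T^2\}$. Then
\[q\le\max\{2,64\eps T^2\}\le\min\{T,2\eps\tau^2\}.\]
So $q$ divides $T$, and $3qT^3\le\eps\tau^5=n$. Lemma~\ref{lem:lower} gives $L(n,\eps)\ge T^2=\Omega((n/\eps)^{2/5})$.
\end{proof}

\section{Approval and Disapproval}

\begin{lemma}\label{lem:approval}
For approval and fixed $R>1$, the worst-case size of a smallest $R$-shortlist is $\Theta(\log n)$.
\end{lemma}

\begin{proof}
Here $f_X(j)$ is the sum of the $j$ largest values of $|X\cap S|$. So $f_X$ is nondecreasing and $f(j)/j$ is nonincreasing. If $X$ is optimal for $i$ and $i\le j\le Ri$, then $f_X(j)\ge f(i)\ge f(j)/R$. This gives the upper bound.

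For the lower bound, let $K=\lfloor\log_4n\rfloor-1$ and $m^*=2^K$. For each $a\in[K]$, layer $a$ consists of $2^a$ parties with $2^a$ voters each. Each of these parties approves its own set of $m^*/2^a$ candidates. All remaining votes are empty. The committee of all candidates of layer $c$ shows that $f(4^c)\ge2^cm^*$.

Suppose that $X$ gives a fraction $\pi_a$ of its seats to layer $a$. That layer contributes at most $\min\{\pi_am^*2^a,\,4^cm^*/2^a\}$ to $f_X(4^c)$. So if $X$ $R$-serves $4^c$, then
\[\sum_a\min\{\pi_a2^{a-c},2^{c-a}\}\ge1/R.\]
Let $D=\lceil\log_2(4R)\rceil$. Each term is at most $2^{-|a-c|}$, so the terms with $|a-c|>D$ sum to at most $1/(2R)$. Hence $\sum_{|a-c|\le D}\pi_a\ge2^{-D}/(2R)$. Since $\sum_a\pi_a=1$, this holds for at most $(2D+1)2^{D+1}R$ values of $c$. Thus $\Omega(K)$ committees are needed.
\end{proof}

\begin{lemma}\label{lem:disapproval}
For disapproval, every $R\ge1$ and every $n\ge16$, there is an election with $n$ votes in which every $R$-shortlist for the quorums $j\ge n/2$ has more than $n/16$ members.
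\end{lemma}

\begin{proof}
Let $p=2^k$ be the largest power of two not exceeding $n$, and identify $p$ of the voters with $\mathbb F_2^k$. For each integer $b\in(3p/8,p/2]$, choose a different linear hyperplane and a subset $A_b$ of it of size $b$. Two distinct linear hyperplanes cover $3p/4$ points, so $|A_a\cup A_b|>p/2$ whenever $a\ne b$.

Fix an integer $w>Rn$, and put $w_b=w^{p-b}$ and $m^*=2w^p$. For each $b$, create a block $C_b$ of $m^*-w_b$ candidates, disapproved by exactly the voters in $A_b$. Add $m^*$ candidates whom nobody approves. Discarding $A_b$ and choosing any committee that contains $C_b$ shows that $f(n-b)\le nw_b$.

Suppose that $X$ $R$-serves $n-b$, and let $U$ be its set of $b$ outliers. Then fewer than $ww_b\le m^*/2$ members of $X$ are disapproved by a voter outside $U$. Every other member lies in a block $C_a$ with $A_a\subseteq U$. As $|U|\le p/2$, there is only one such $a$, and $a\le b$. If $a<b$, then at least $w_a\ge ww_b$ members of $X$ lie outside $C_a$, a contradiction. So more than half of $X$ lies in $C_b$. The $p/8>n/16$ quorums $n-b$ therefore need different committees.
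\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
Approval is covered by Lemma~\ref{lem:approval}. For minisum, use Theorem~\ref{thm:main}(b) with $\eps=\min\{1,R-1\}$ and Theorem~\ref{thm:threshold}(b) with $N=1$. For disapproval, use Lemma~\ref{lem:disapproval} and the trivial upper bound $n$.
\end{proof}

\section{Concluding Remarks and Future Directions}

Our minisum shortlists consist of optimal committees, which are $\mathsf{NP}$-hard to find~\cite{DMN}. Approximate solutions can be used instead. Run an $\alpha$-approximation algorithm once for each quorum, and take its $n$ outputs as the admissible family. On this explicit family, the constructions behind Theorems~\ref{thm:golden}, \ref{thm:threshold} and~\ref{thm:main} take polynomial time. They give shortlists within the same size bounds, with the ratio multiplied by $\alpha$; this is the composition principle for portfolios~\cite{GMS}. For example, for each fixed $\eta>0$, Dey et al.~\cite{DMN} give a $(1+\eta)$-approximation for a given quorum in time $n^{O(\log m/\eta^2)}$. So a committee whose ratio is at most $(1+\eta)\varphi$ for all quorums $j\ge n/2$ can be found in quasi-polynomial time.

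\paragraph{Future Directions} Two gaps remain. When all committees of the given size are admissible, we only know that the best constant in Theorem~\ref{thm:golden} lies between $3/2$ and $\varphi$. We have also not determined $L(n,\eps)$ for $\eps<n^{-2/3}\log^{5/3}n$. Since our minisum upper bounds hold in every metric space, progress on either may require properties particular to the Hamming distance. It would also be useful to have tight bounds in terms of both $n$ and $m$.

\end{document}
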